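\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, dsfont}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathds{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Covariate-Adjusted Differential Network Analysis in Matched Designs:\\ Two Subjects Suffice for Inference, but Four Are Needed for Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A comparison of biological networks between two conditions can be confounded when the networks depend on covariates.
Regression adjustment requires a correct model for this dependence, and matching is the classical way to do without one.
We determine how many subjects per group a matched set must contain in order to test whether an edge of a high-dimensional Ising network differs between groups.
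The network parameters may be arbitrary functions of the matching variables, which need not be recorded.
With one subject per group, no test works.
With any fixed number larger than one, the minimax separation against differences of constant sign is $(\log p/n)^{1/2}$, for $n$ sets and $p$ nodes.
With two or three subjects, however, detecting even a fixed difference is as hard as detecting a noisy sparse parity, and it requires $p^{\Omega(s)}$ statistical queries, where $s$ bounds the degree.
With four subjects, the minimax separation is attained in $O(np\log p)$ time, without incoherence, correlation decay or minimum signal conditions.
\end{abstract}

\section{Introduction}

Disease can change the way in which genes, species or brain regions interact.
Differential network analysis looks for such changes by comparing graphical models between two groups of subjects \cite{shojaie}.
Tests for a change in a single edge are available for high-dimensional Gaussian and Markov networks \cite{xia,kim}, provided that all subjects in a group share one network.

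Hudson and Shojaie \cite{hudson} showed that such tests can report spurious changes when the network depends on covariates.
They proposed to test instead that an edge is the same for subjects who have the same covariates and belong to different groups.
Their test expands every edge in a known low-dimensional basis of the covariates.
It loses type-I error control in their simulations when the basis is misspecified, and they leave the removal of this assumption as an open direction.

For a single outcome, the standard model-free remedy is to compare subjects within matched sets, such as sibships, litters or laboratory batches \cite{mantel}.
For a network it is not clear that this helps.
An edge is defined conditionally on the other nodes, so one must first find out which nodes to condition on.
Each matched set has its own network, and it contains far too few subjects to estimate that network.

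In this paper, we determine what matching can achieve for the hypothesis of \cite{hudson} in the Ising model.
There are two different thresholds.
Two subjects per group in each set are necessary and sufficient for consistent testing, and they already give the minimax rate.
Four subjects are necessary and sufficient for testing in time polynomial in the number of nodes, with an exponent that does not grow with the degree.
The necessity of four is unconditional for statistical query algorithms.
For general algorithms it follows from the conjectured hardness of noisy sparse parities.
Thus the fourth subject leaves the minimax rate unchanged, but it reduces the cost of the test from $p^{\Theta(s)}$ to nearly linear in $p$.

Our work is related to several literatures.
A single Ising model of bounded degree can be learned in nearly quadratic time \cite{bresler,klivans}.
Noisy parities obstruct this for higher-order fields \cite{bgs,klivans} and for models with hidden nodes \cite{bkm}.
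Here all interactions are pairwise, and the heterogeneity is shared by the subjects in a set.
Tan et al.\ \cite{tan} use replicates to eliminate such heterogeneity when it affects only the node potentials.
Xie and Honorio \cite{xie} let the interactions vary between sets, under incoherence and a centering condition on the variation.
Anandkumar et al.\ \cite{anandkumar} learn mixtures of graphical models by a search over separators, when there are fewer components than states per node.
None of these results covers arbitrary variation of the interactions.

Closest to our use of four subjects is the work of Canonne et al.\ \cite{canonne} on stratified contingency tables.
They estimate the squared departure from independence from four observations in a stratum, and they obtain lower bounds by matching the laws of three observations.
We borrow both ideas.
Their conditioning variable is given and their obstruction is statistical, whereas our difficulty is the computational one of finding the conditioning set.
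Our algorithm also adapts Bresler's conditional influence bound \cite{bresler}, the pinning argument of \cite{montanari,raghavendra}, Clarkson's reweighting scheme \cite{clarkson}, and double selection \cite{belloni}.
To the best of our knowledge, both the fast algorithm and the hardness result are new.

Section 2 sets out the model and states the main theorem.
Section 3 gives a test based on pairs, and Section 4 gives the fast test based on quadruples.
Section 5 contains the lower bounds, and Section 6 discusses limitations.
Proofs are in the Appendix.

\section{Overview of the Proposed Framework}

\subsection{Differential Network Analysis in Matched Designs}

Label the groups by $g\in\{\I,\II\}$.
A subject in group $g$ with covariates $w$ has node values $X\in\{-1,1\}^p$ with mass function
\begin{align}
f^g(x\mid w)\propto\exp\Big(\sum_{l=1}^p\theta^g_l(w)x_l+\sum_{l<l'}\eta^g_{l,l'}(w)x_lx_{l'}\Big),
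\label{model}
\end{align}
where $\eta^g_{l',l}=\eta^g_{l,l'}$ and $\eta^g_{l,l}=0$.
This is the covariate-dependent Ising model of \cite{hudson} without the basis expansion.
The covariate space is arbitrary, and the fields $\theta^g_l$ and couplings $\eta^g_{l,l'}$ are arbitrary measurable functions.
We assume only that, for every $g$ and $l$,
\begin{itemize}
\item[(A1)] the unknown neighborhood $N^g_l=\{l':\eta^g_{l,l'}\not\equiv0\}$ has at most $s$ elements;
\item[(A2)] $|\theta^g_l(w)|+\sum_{l'}|\eta^g_{l,l'}(w)|\le\lambda$ for all $w$.
\end{itemize}
The constant $\lambda$ may be large, so long-range dependence is allowed.

We observe $n$ matched sets.
Their covariates $W_1,\ldots,W_n$ are independent copies of a variable $W$ with unknown distribution.
Given the covariates, all subjects are independent, and set $i$ contains $m^g$ subjects drawn from $f^g(\cdot\mid W_i)$ for each $g$.
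Let $m=\min(m^\I,m^\II)$.
Tests use only the node values.
Section 5.1 shows that recording the covariates would not help.

Fix distinct nodes $j$ and $k$, and let $\Delta(w)=\eta^\II_{j,k}(w)-\eta^\I_{j,k}(w)$.
The null hypothesis of \cite{hudson} is
\[
G^0_{j,k}:\ \Delta(W)=0\ \text{almost surely}.
\]
It leaves the common value of the edge unrestricted, and it allows all other edges to differ between groups.
We test it against
\[
G^1_{j,k}(\epsilon):\ \E|\Delta(W)|\ge\epsilon,\ \text{and either }\Delta(W)\ge0\text{ a.s.\ or }\Delta(W)\le0\text{ a.s.}
\]
Fix a level $\alpha\in(0,1/3)$.
A test \emph{has separation} $\epsilon$ if its error probability is at most $\alpha$ under every model in $G^0_{j,k}$ or $G^1_{j,k}(\epsilon)$ that satisfies (A1) and (A2).
Throughout, $s$ and $\lambda$ are known, and the constants in $O(\cdot)$ may depend on $s$, $\lambda$ and $\alpha$.

\subsection{Measuring Computational Cost}

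We count arithmetic operations, and we count a draw from a fixed distribution on a finite set as one step.
We use two standard notions of hardness.

\begin{definition}[Noisy sparse parity]
We observe independent copies of $(z,y)$, where $z$ is uniform on $\{-1,1\}^d$ and $y\in\{-1,1\}$.
The $(d,r)$-parity problem is to decide whether $\E[y\mid z]=0$, or $\E[y\mid z]=\frac12\prod_{i\in\mathcal I}z_i$ for some unknown set $\mathcal I$ of size $r$.
\end{definition}

All known algorithms for this problem take time $d^{\Omega(r)}$; see \cite{valiant}.
The \emph{sparse parity conjecture}, in the weak form that we need, says that there is no exponent $a$ such that, for every fixed $r$, the problem can be solved in time $O(d^a)$ with error at most $1/3$.

\begin{definition}[Statistical queries \cite{kearns,feldman}]
A statistical query test with tolerance $u$ adaptively chooses functions of one matched set with values in $[-1,1]$.
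For each function it receives a number within $u$ of the expectation.
It has separation $\epsilon$ if it decides correctly between $G^0_{j,k}$ and $G^1_{j,k}(\epsilon)$ for all such responses.
\end{definition}

\subsection{The Relationship between Set Size, Power and Computation}

\begin{theorem}\label{main}
Fix $s\ge3$, $\lambda>0$ and $\alpha\in(0,1/3)$.
Let $p>s$, $r=\lfloor(s-1)/2\rfloor$ and $d=\lfloor(p-2)/2\rfloor$.
There are constants $c,C>0$, depending only on $s$, $\lambda$ and $\alpha$, for which the following hold.
\begin{itemize}
\item[(a)] If $m=1$, no test has separation $c$, whatever the value of $n$.
\item[(b)] If $m\ge2$, there is a test with separation $C(\log p/n)^{1/2}$ that runs in time $O(np^{4s})$.
No test has separation $c\min\{1,m^{-1}(\log p/n)^{1/2}\}$.
\item[(c)] If $m\le3$, any test with separation $c$ solves the $(d,r)$-parity problem from $n$ examples with error at most $\alpha$, after a transformation whose cost is linear in the size of the data.
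Any statistical query test with separation $c$ and tolerance $u$ makes at least $u^2\binom dr$ queries.
\item[(d)] If $m\ge4$, there is a test with separation $C(\log p/n)^{1/2}$ that runs in time $O(np\log p)$.
For every $u>0$, there is a statistical query test with separation $Cu$ and tolerance $u$ that makes $O(p\log p)$ queries.
\end{itemize}
\end{theorem}

Under the sparse parity conjecture, part (c) rules out any method for $m\le3$ that has separation $c$ and a running time whose exponent is independent of $s$.
The lower bounds hold even when the tested edge does not depend on the covariates in either group.
Only the other parameters need to vary.

The role of the fourth subject can be described briefly.
Two subjects give an unbiased estimate of a covariance within their set.
Averaged over sets, these covariances can cancel, and the neighbors of a node can then be invisible.
Two disjoint pairs estimate the squared covariance, which cannot cancel.
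Part (d) turns this observation into an algorithm, and part (c) shows that three subjects offer no substitute for it.

\section{Covariate-Adjusted Differential Network Analysis Using Pairs}

\subsection{Adjustment for a Given Set of Nodes}

For two subjects $X$ and $X'$ from the same set and group, define
\[
D_l=(X_l-X'_l)/2,\qquad J_S=\mathds{1}\{X_S=X'_S\}.
\]
Let $S$ be a set of nodes containing neither $j$ nor $k$.
Take one pair from each group, and let $\xi^g_S=J_SD_jD_k\in\{-1,0,1\}$ be computed from the pair in group $g$.
Put
\[
\zeta_S=\mathds{1}\{\xi_S^\II=1,\ \xi_S^\I=-1\}-\mathds{1}\{\xi_S^\II=-1,\ \xi_S^\I=1\},\qquad Q_S(w)=\E[\zeta_S\mid W=w].
\]
Let $\hat Q_S$ be the average of $\zeta_S$ over the $n$ sets.
The bias of this statistic depends on the couplings that $S$ omits, namely
\[
e^g_l(S,w)=\sum_{l'\notin S\cup\{j,k\}}|\eta^g_{l,l'}(w)|,\qquad l\in\{j,k\}.
\]
For an integer $b\ge0$, write $c_b=4^{-b}(1+e^{2\lambda})^{-8}$.

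\begin{lemma}\label{odds}
There is a function $\tau_S$ with values in $[c_{|S|},1]$ such that, for all $w$,
\[
\big|Q_S(w)-4\tau_S(w)\Delta(w)\big|\le4\sum_{g}e^g_j(S,w)\,e^g_k(S,w).
\]
\end{lemma}

In particular, $Q_S=4\tau_S\Delta$ once $S$ contains the neighbors of $j$, other than $k$, in both groups.

\subsection{Adjustment When the Neighborhoods Are Unknown}

Without knowing the neighbors, we can ask whether some small adjustment set explains away the difference.
Let $u_0=\{2\log(2p^{4s}/\alpha)/n\}^{1/2}$.
We reject $G^0_{j,k}$ if every $S$ with $|S|\le2s$ is contained in some $S'$ with $|S'|\le4s$ and $|\hat Q_{S'}|>u_0$.

\begin{theorem}\label{pairs}
If $m\ge2$, this test has separation $u_0/c_{4s}$ and runs in time $O(np^{4s})$.
\end{theorem}

\section{Covariate-Adjusted Differential Network Analysis Using Quadruples}

\subsection{Neighborhood Screening}

In this subsection we fix a group and a node $j$, and we drop them from the notation.
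Write $L=\{1,\ldots,p\}\setminus\{j\}$, $N=N_j$ and $\eta_l=\eta_{j,l}$.
For $H\subseteq L$, let
\[
\rho_H(w)=\sum_{l\in N\setminus H}\eta_l(w)^2,\qquad R(H)=\E[\rho_H(W)].
\]
We look for a set $H$ of bounded size for which $R(H)$ is small.

Under long-range dependence, a large number of nodes can be as strongly correlated with $j$ as its neighbors are.
We suppress these correlations by giving more weight to pairs that resemble each other.
For a probability vector $\nu$ on $L$ and an integer $t\ge0$, define
\[
O_\nu=\sum_{l\in L}\nu_l\mathds{1}\{X_l=X'_l\},\qquad \xi_l=J_H\,O_\nu^t\,D_jD_l,
\]
with $0^0=1$.
Split four subjects from each set into two pairs.
Let $\hat\Gamma_l(H,\nu,t)$ be the average over sets of the product of the two values of $\xi_l$.
Its expectation is
\[
\Gamma_l(H,\nu,t)=\E[\gamma_l(W)^2],\qquad\text{where }\gamma_l(w)=\E[\xi_l\mid W=w].
\]
We also define
\[
Z_t(w)=\E[J_HO_\nu^t\mid W=w],\qquad M_t=\E[\rho_H(W)Z_t(W)^2],
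\]
and the constants
\[
\delta=(\cosh\lambda)^{-2},\qquad\kappa=\frac{\delta^4}{16s^3},\qquad T=\lceil(10s^2/\kappa)^2\rceil,\qquad K=4sT.
\]

\begin{lemma}\label{pin}
For every $H$ and $\nu$ the following hold.
\begin{itemize}
\item[(i)] $M_t\ge4^{-|H|-t}R(H)$ for all $t$, and $\max_l\Gamma_l(H,\nu,0)\le sR(H)$.
\item[(ii)] If $R(H)>0$ and $t\,\nu(N\setminus H)\le1/4$, then $\max_{l\in N\setminus H}\Gamma_l(H,\nu,t)\ge\kappa M_t$.
\item[(iii)] If $R(H)>0$, then $\sum_l\nu_l\Gamma_l(H,\nu,t)\le sM_t/\sqrt T$ for at least half of the values $t\in\{0,\ldots,T-1\}$.
\end{itemize}
\end{lemma}

Thus, for most $t$, some missing neighbor has a score well above the $\nu$-average.
Increasing $t$ also reweights the matched sets, possibly toward those in which the missing edges are weak.
The lemma is unaffected, because (ii) and (iii) are relative to the same quantity $M_t$.

The screening procedure starts with weights $v_l=1$, $l\in L$, and repeats the following steps $\lceil5s\log p\rceil$ times.
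\begin{enumerate}
\item Set $\nu_l=v_l/\sum_{l'}v_{l'}$ and $H=\{l:\nu_l>1/K\}$.
Record $H$, with score $\max_l\hat\Gamma_l(H,\nu,0)$.
\item For $t=0,\ldots,T-1$, flag the nodes in
\[
\mathcal F_t=\Big\{l:\ \hat\Gamma^+_l(H,\nu,t)>5s\sum_{l'}\nu_{l'}\hat\Gamma^+_{l'}(H,\nu,t)\Big\},
\]
where the superscript denotes the positive part.
\item Multiply each $v_l$ by $1+T^{-1}|\{t:l\in\mathcal F_t\}|$.
\end{enumerate}
It returns the recorded set $\hat H$ with the smallest score.
Each round costs $O(np)$ operations, and $|\hat H|\le K$.

\begin{theorem}\label{screen}
Let $C_1=12s\,4^{K+T}/\kappa$ and $C_2=4^K(sC_1+2)/\kappa$.
If every $\hat\Gamma_l$ computed by the procedure is within $u>0$ of the corresponding $\Gamma_l$, then $R(\hat H)\le C_2u$.
\end{theorem}

\subsection{Covariate Adjustment after Screening}

We screen at both $j$ and $k$, in both groups.
Let $\hat S$ be the union of the four outputs with $j$ and $k$ removed, and put
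\begin{align}
C_3=8sC_2,\qquad u=\{2\log(8p^{4K+2}/\alpha)/n\}^{1/2}.
\label{tol}
\end{align}
We reject $G^0_{j,k}$ if $|\hat Q_{\hat S}|>(C_3+1)u$.
Screening may miss couplings of root mean square size $u^{1/2}$.
Since the bias in Lemma \ref{odds} is a product of two omitted strengths, it is still of order $u$.

The same adjustment set can be used when $\Delta$ changes sign.
Let $\hat Q^{(2)}_S$ be the average over sets of the product of two values of $\zeta_S$ computed from disjoint subjects.
The \emph{sign-free test} rejects if $\hat Q^{(2)}_{\hat S}>(8\lambda^2C_3+1)u$.

\begin{theorem}\label{fast}
Let $m\ge4$.
With probability at least $1-\alpha$, the following hold simultaneously for all pairs $(j,k)$.
\begin{itemize}
\item[(i)] If $G^0_{j,k}$ holds, neither test rejects.
\item[(ii)] If $G^1_{j,k}(\epsilon)$ holds with $\epsilon\ge(C_3+1)u/c_{4K}$, the first test rejects.
\item[(iii)] If $\E[\Delta(W)^2]\ge(8\lambda^2C_3+1)u/c_{4K}^2$, the sign-free test rejects.
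\end{itemize}
One edge is tested in time $O(np\log p)$, and all edges in time $O(np^2\log p)$.
\end{theorem}

The proof uses only that each computed average is within $u$ of its expectation under the model.
It therefore also gives the statistical query claim in Theorem \ref{main}(d).
It covers inexact matching as well.
Suppose that, on every collection of at most $4K+2$ nodes, the law of a matched set is within total variation distance $\omega$ of its law under the model.
Then Theorem \ref{fast} holds with $u+2\omega$ in place of $u$.

\section{Limits of Covariate Adjustment in Matched Designs}

Without loss of generality, let $m^\II=m$.
In every construction below, all parameters of group $\I$ are zero.
That group then carries no information, and we omit it from the description.

\subsection{Statistical Limits}

\begin{theorem}\label{stat}
Let $s\ge2$ and $p\ge3$.
\begin{itemize}
\item[(i)] If $m=1$ and $0<\tanh\epsilon\le\tanh^2\lambda$, some model in $G^0_{j,k}$ and some model with $\Delta\equiv\epsilon$ generate the same data distribution.
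\item[(ii)] For any $m$, define $\epsilon$ by
\[
\tanh\epsilon=\min\Big\{\tanh^2(\lambda/2),\ \frac1m\Big(\frac{\log p}{40n}\Big)^{1/2}\Big\}.
\]
For every test, the worst-case type-I error and the worst-case type-II error against $\Delta\equiv\epsilon$ sum to at least $3/4$.
\end{itemize}
\end{theorem}

These bounds, and the reduction from parities below, remain valid when the covariates are recorded.
Each construction draws the parameters of the sets independently from some distribution.
To realize it with a recorded covariate, let $W$ be uniform on $[0,1]$, divide $[0,1]$ into $b$ equal intervals, and give each interval an independent draw from that distribution.
Every realization satisfies the same hypothesis as the original construction.
Unless two sets fall in the same interval, which has probability at most $n^2/b$, the covariates are independent of the node values.
Now let $b\to\infty$.

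\subsection{Computational Limits with Three Subjects}

We write the data of three subjects on a finite node set $V$ as a $3\times|V|$ array $\mathbf x$, with rows $x^1,x^2,x^3$ and columns $\mathbf x_l$.
For a graph on $V$ with edge set $\mathcal E$, let $\mathcal S(V,\mathcal E)$ be the vector space of functions of $\mathbf x$ that depend only on the sufficient statistics
\begin{align}
\sum_{a=1}^3x^a_l\quad(l\in V),\qquad\sum_{a=1}^3x^a_lx^a_{l'}\quad(\{l,l'\}\in\mathcal E).
\label{suff}
\end{align}
Let $\Theta$ be the set of Ising parameters on this graph with all fields in $(-\lambda/2,\lambda/2)$ and all couplings in $(-\lambda/(2s),\lambda/(2s))$.
Let $P_\vartheta$ be the Ising model with parameter $\vartheta$.
Finally, let $B$ be the law of three spins that are independent given a common field, the field being uniform on $(-\lambda/2,\lambda/2)$.

\begin{lemma}\label{interior}
Every probability mass function in $\mathcal S(V,\mathcal E)$ that is sufficiently close to $B^{\otimes V}$ is a finite mixture of the laws $P_\vartheta^{\otimes3}$, $\vartheta\in\Theta$.
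\end{lemma}

\begin{lemma}\label{rows}
If $\mathcal E$ is the complete graph, the statistics \eqref{suff} determine $\mathbf x$ up to a permutation of its rows.
\end{lemma}

Together, the lemmas show that when only three subjects are seen, a mixture of pairwise models can imitate a weak interaction of any order.
We use this to hide a parity among the nodes that must be adjusted for.

Let $A(\mathbf x_j,\mathbf x_k)$ be the law of three subjects from a two-node Ising model with coupling $\epsilon$, whose two fields are independent and uniform on $(-\lambda/2,\lambda/2)$.
Let $\bar A$ be the average of $A$ over the six permutations of the entries of $\mathbf x_j$.
Divide the other nodes into $d=\lfloor(p-2)/2\rfloor$ blocks of two, with at most one node left over.

For the $3\times2$ array of a block, put $\chi=1$ if two of its rows coincide.
On the remaining arrays, let $\chi$ be the negative constant that gives $\chi$ mean zero under $B^{\otimes2}$.
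Write $\chi_i$ for its value on block $i$, and $\chi_*=\max|\chi|$.
For a set $\mathcal I$ of $r=\lfloor(s-1)/2\rfloor$ blocks, define
\begin{align}
\Psi_*(\mathbf x)=A\prod_{l\ne j,k}B(\mathbf x_l),\qquad
\Psi_{\mathcal I}(\mathbf x)=\Big\{A-(A-\bar A)\prod_{i\in\mathcal I}\chi_i\Big\}\prod_{l\ne j,k}B(\mathbf x_l).
\label{hard}
\end{align}

\begin{theorem}\label{comp}
Let $s\ge3$ and $p>s$.
There is $\epsilon>0$, depending only on $s$ and $\lambda$, for which the following hold.
\begin{itemize}
\item[(i)] $\Psi_*$ is the law of three matched subjects under a model with $\Delta\equiv\epsilon$.
Each $\Psi_{\mathcal I}$ is their law under a model with $\Delta\equiv0$.
All of these models satisfy (A1) and (A2).
\item[(ii)] A randomized map with cost $O(p)$ sends one example of the $(d,r)$-parity problem to an array $\mathbf x$.
The array has law $\Psi_*$ if $\E[y\mid z]=0$, and law $\Psi_{\mathcal I}$ if the parity is on $\mathcal I$.
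\item[(iii)] A statistical query test with tolerance $u$ that distinguishes $\Psi_*$ from all the $\Psi_{\mathcal I}$ makes at least $u^2\binom dr$ queries.
\end{itemize}
\end{theorem}

Discarding subjects extends Theorem \ref{comp} to $m<3$.
Theorem \ref{main} now follows: part (a) from Theorem \ref{stat}(i), part (b) from Theorems \ref{pairs} and \ref{stat}(ii), part (c) from Theorem \ref{comp}, and part (d) from Theorem \ref{fast}.

\section{Discussion}

Matching removes the need to model the effect of covariates on a network, and the size of the matched sets determines what can be done.
A design with one case and any number of controls per set is not sufficient.
Two or three subjects per group are sufficient only at a computational cost of $p^{\Theta(s)}$, subject to the qualifications in Theorem \ref{main}(c).
Four subjects per group allow every edge to be tested at the minimax rate in nearly quadratic total time.
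The hardness result holds for every $\lambda>0$, so it is not caused by strong dependence.

The results have several limitations.
They are worst-case statements, and pairs can be used efficiently when the couplings do not vary between sets \cite{tan}.
The separation in Theorem \ref{comp} depends on $s$, and our proof does not give its size.
The constants in Theorem \ref{fast} are exponential in a power of $s/\delta$, and hence doubly exponential in $\lambda$.
The fast test therefore settles the complexity of the problem, but it is not yet a practical procedure.
It would be useful to know whether four subjects allow a fast test with constants comparable to those of Theorem \ref{pairs}.
Finally, we have treated binary nodes only, and the thresholds for other exponential families may be different.

\newpage
\section*{Appendix}

We use Hoeffding's inequality in the following form.
An average of $n$ independent variables in $[-1,1]$ differs from its mean by more than $u$ with probability at most $2e^{-nu^2/2}$.
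We also use the fact that a set of fewer than $p$ nodes has at most $p^b$ subsets of size at most $b$.

\subsection*{A \quad The Test Based on Pairs}

\begin{proof}[\textbf{Proof of Lemma \ref{odds}}]
Fix $w$ and a group.
Let $P_{\pm\pm}$ denote the conditional probabilities of the four values of $(X_j,X_k)$ given $X_S=x_S$.
Then
\begin{align*}
a&:=P(\xi_S=1)=2\sum_{x_S}P(x_S)^2P_{++}P_{--},\\
b&:=P(\xi_S=-1)=2\sum_{x_S}P(x_S)^2P_{+-}P_{-+}.
\end{align*}
By (A2), each value of a node has conditional probability at least $(1+e^{2\lambda})^{-1}$ given any collection of other nodes.
Also $\sum_{x_S}P(x_S)^2\ge2^{-|S|}$.
Hence $a$ and $b$ lie in $[c_{|S|}^{1/2},1]$.

Let $U$ be the complement of $S\cup\{j,k\}$, and let $F_l=\sum_{l'\in U}\eta_{l,l'}x_{l'}$ for $l\in\{j,k\}$.
Given $x_S$, the law of $(X_j,X_k)$ is proportional to
\[
\exp\{\eta_{j,k}x_jx_k+h_jx_j+h_kx_k+\psi(x_j,x_k)\},\qquad
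\psi(y,y')=\log\sum_{x_U}h(x_U)e^{yF_j+y'F_k},
\]
for some constants $h_j,h_k$ and a positive function $h$.
Therefore
\[
\log\frac{P_{++}P_{--}}{P_{+-}P_{-+}}=4\eta_{j,k}+\int_{-1}^1\int_{-1}^1\frac{\partial^2\psi}{\partial y\,\partial y'}\,dy\,dy'.
\]
The integrand is a covariance of $F_j$ and $F_k$, so its absolute value is at most $e_je_k$.
Since $a/b$ is a weighted average of these conditional odds ratios, $|\log(a/b)-4\eta_{j,k}|\le4e_je_k$.

The two groups are independent given $w$, so $Q_S=a^\II b^\I-a^\I b^\II$.
By the mean value theorem,
\[
Q_S=\tau_S\{\log(a^\II/b^\II)-\log(a^\I/b^\I)\}
\]
for some $\tau_S$ between $a^\II b^\I$ and $a^\I b^\II$.
Both products lie in $[c_{|S|},1]$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{pairs}}]
With probability at least $1-\alpha$, we have $|\hat Q_S-\E Q_S(W)|\le u_0$ for all $|S|\le4s$.
Let $S_0=(N^\I_j\cup N^\II_j)\setminus\{k\}$, so that $|S_0|\le2s$.
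By Lemma \ref{odds}, $Q_{S'}=4\tau_{S'}\Delta$ for all $S'\supseteq S_0$.

Under the null hypothesis, no superset of $S_0$ crosses the threshold, so the test does not reject.
Under $G^1_{j,k}(u_0/c_{4s})$, take any $S$ with $|S|\le2s$ and put $S'=S\cup S_0$.
Since $\Delta$ has constant sign, $|\E Q_{S'}(W)|\ge4u_0$.
Thus $|\hat Q_{S'}|>u_0$, and the test rejects.
To run the test, compute each $\hat Q_{S'}$ and mark the subsets of those $S'$ that cross the threshold.
\end{proof}

\subsection*{B \quad The Test Based on Quadruples}

\subsubsection*{B.1 \quad Properties of the Screening Scores}

\begin{proof}[\textbf{Proof of Lemma \ref{pin}}]
Write $O=O_\nu$.
In Steps 1--3 we fix $w$ and suppress it.

\emph{Step 1: a representation.}
Draw $l_1,\ldots,l_t$ independently from $\nu$, and let $S=H\cup\{l_1,\ldots,l_t\}$.
Draw $X$ and $X'$ independently from the model, and condition on $X_S=X'_S$.
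The conditioning event has probability $Z_t$.
Write $P_t$ and $\E_t$ for the resulting law and expectation.

Under $P_t$, the law of $(X,X')$ is the original law reweighted by $J_HO^t/Z_t$.
Given the \emph{label} $(l_1,\ldots,l_t,X_S)$, the subjects $X$ and $X'$ are independent draws from the model conditioned on $X_S$.
Let $\Sigma$ be the covariance matrix of $X$ given the label.
Then
\begin{align}
\gamma_l=\tfrac12Z_t\,\E_t\Sigma_{j,l},\qquad
z_t:=\frac{Z_{t+1}}{Z_t}=\E_tO,\qquad
V_t:=\Var_t(O)=\frac{Z_{t+2}}{Z_t}-z_t^2.
\label{rep}
\end{align}
Two independent copies of a spin agree with probability at least $1/2$, so $z_t\in[1/2,1]$.
Also $Z_0\ge2^{-|H|}$.
Hence $Z_t\ge2^{-|H|-t}$, which proves the first claim in (i).

Let $F=\sum_{l\in N\setminus H}\eta_lX_l$.
Given the label, $\E[X_j\mid X_{-j}]=\tanh(h+F)$ for a constant $h$ with $|h+F|\le\lambda$.
With all moments conditional on the label, it follows that
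\begin{align}
\Sigma_{j,l}=\Cov(\tanh(h+F),X_l)\quad(l\in L),\qquad
\Var(\tanh(h+F))\le\Var(F)\le s\rho_H.
\label{cov}
\end{align}
Thus $\gamma_l^2\le s\rho_H$, which proves the second claim in (i).

\emph{Step 2: a missing neighbor has a large score.}
For $1\le a\le t$,
\[
P_t(l_a\in N\setminus H)\le\nu(N\setminus H)\,Z_{t-1}/Z_t\le2\nu(N\setminus H).
\]
Under the hypothesis of (ii), $S$ is therefore disjoint from $N\setminus H$ with $P_t$-probability at least $1/2$.

By (A2), $\Var(X_l\mid X_{-l})\ge\delta$ for all $l$.
When $S$ is disjoint from $N\setminus H$, the law of total variance gives
\[
\Var(F)\ge\delta\max_{l\in N\setminus H}\eta_l^2\ge\delta\rho_H/s.
\]
The derivative of $\tanh$ is at least $\delta$ on $[-\lambda,\lambda]$.
So, for every label,
\[
\sum_{l\in N\setminus H}\eta_l\Sigma_{j,l}=\Cov(\tanh(h+F),F)\ge\delta\Var(F).
\]
By \eqref{rep}, $\sum_{l\in N\setminus H}\eta_l\gamma_l\ge Z_t\delta^2\rho_H/(4s)$.
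The Cauchy--Schwarz inequality then gives
\[
\sum_{l\in N\setminus H}\gamma_l^2\ge Z_t^2\delta^4\rho_H/(16s^2).
\]
Averaging over $W$ and taking the largest of at most $s$ terms proves (ii).

\emph{Step 3: the average score is controlled by $V_t$.}
Let $\Phi=(\sqrt{\nu_l}X_l)_{l\in L}$, and define $\Phi'$ from $X'$ in the same way.
Let $\mu$ and $\Omega$ be the mean and covariance matrix of $\Phi$ given the label.
Since $O=(1+\langle\Phi,\Phi'\rangle)/2$,
\[
4\Var(O\mid\text{label})=\|\Omega\|_F^2+2\mu^\top\Omega\mu\ge\|\Omega\|_F^2.
\]
Hence $\E_t\|\Omega\|_F\le2V_t^{1/2}$.

By \eqref{cov}, for every unit vector $a$,
\[
\Big(\sum_la_l\sqrt{\nu_l}\,\Sigma_{j,l}\Big)^2\le s\rho_H\,a^\top\Omega a\le s\rho_H\|\Omega\|_F.
\]
Maximizing over $a$ gives $\sum_l\nu_l\Sigma_{j,l}^2\le s\rho_H\|\Omega\|_F$.
By \eqref{rep} and Jensen's inequality,
\begin{align}
\sum_l\nu_l\gamma_l^2\le\tfrac s2\,\rho_HZ_t^2V_t^{1/2}.
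\label{back}
\end{align}

\emph{Step 4: $V_t$ is small for most $t$.}
Let $\tilde\E_t$ denote expectation under the law of $W$ reweighted by $\rho_HZ_t^2/M_t$.
Put $q_t=M_{t+1}/M_t=\tilde\E_t[z_t^2]\in[1/4,1]$.
By \eqref{rep} and $z_t\ge1/2$,
\[
q_tq_{t+1}=\frac{M_{t+2}}{M_t}=\tilde\E_t\big[(z_t^2+V_t)^2\big]\ge q_t^2+\tfrac12\tilde\E_tV_t.
\]
Since $q_t\le1$, it follows that $\tilde\E_tV_t\le2(q_{t+1}-q_t)$.
Summing gives $\sum_{t<T}\tilde\E_tV_t\le2$.
So $\tilde\E_tV_t\le4/T$ for at least half of the values $t<T$.
For these values, \eqref{back} and Jensen's inequality give
\[
\sum_l\nu_l\Gamma_l\le\tfrac s2M_t(\tilde\E_tV_t)^{1/2}\le sM_t/\sqrt T,
\]
which is (iii).
\end{proof}

\subsubsection*{B.2 \quad Accuracy of the Screening Procedure}

\begin{proof}[\textbf{Proof of Theorem \ref{screen}}]
In every round, Markov's inequality gives $\nu(\mathcal F_t)\le1/(5s)$.
The total weight is therefore multiplied by at most $1+1/(5s)$.

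Consider a round in which $R(H)>C_1u$.
By the definition of $H$, $\nu(N\setminus H)\le s/K=1/(4T)$, so Lemma \ref{pin}(ii) applies to every $t<T$.
By Lemma \ref{pin}(i), $\kappa M_t>12su$.
Take any $t$ for which the bound in Lemma \ref{pin}(iii) holds.
The choice of $T$ gives
\[
5s\sum_l\nu_l\hat\Gamma_l^+\le\frac{\kappa M_t}{2}+5su<\kappa M_t-u\le\max_{l\in N}\hat\Gamma_l.
\]
Thus $\mathcal F_t$ meets $N$ for at least half of the values of $t$.
In this round, $\prod_{l\in N}v_l$ is multiplied by at least $3/2$.

Suppose that $R(H)>C_1u$ in all $\ell=\lceil5s\log p\rceil$ rounds.
No weight exceeds the total weight, so
\[
(3/2)^\ell\le\prod_{l\in N}v_l\le\big(pe^{\ell/(5s)}\big)^s.
\]
Since $\log(3/2)>2/5$, this implies $\ell<5s\log p$, a contradiction.

Hence some recorded set has $R(H)\le C_1u$.
By Lemma \ref{pin}(i), its score is at most $sC_1u+u$.
If $R(\hat H)>0$, parts (i) and (ii) with $t=0$ show that the score of $\hat H$ is at least $\kappa4^{-K}R(\hat H)-u$.
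Comparing the two scores gives $R(\hat H)\le C_2u$.
\end{proof}

\subsubsection*{B.3 \quad Error Control and Power}

\begin{proof}[\textbf{Proof of Theorem \ref{fast}}]
Consider two families of averages over the $n$ sets.
The first consists of the averages of $J_SD_jD_l$ for one pair times $J_{S'}D_jD_l$ for the other pair.
It is indexed by the group, the nodes $j$ and $l$, and sets $S,S'$ of size at most $2K$ that exclude $j$.
The second consists of $\hat Q_S$ and $\hat Q^{(2)}_S$ for all $j$, $k$ and $|S|\le4K$.

There are at most $4p^{4K+2}$ averages in all, and their terms lie in $[-1,1]$.
By \eqref{tol}, all of them are within $u$ of their expectations with probability at least $1-\alpha$.
We work on this event.

Expanding $O_\nu^t$ shows that $\hat\Gamma_l(H,\nu,t)$ is a convex combination of averages in the first family whenever $|H|\le K$ and $t<T$.
So $|\hat\Gamma_l-\Gamma_l|\le u$ uniformly in $(H,\nu,t)$, including the data-dependent values used by the procedure.
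Theorem \ref{screen} therefore applies at every node in both groups.

Now fix $(j,k)$, and let $S$ be the realized value of $\hat S$, so that $|S|\le4K$.
Expectations below are over $W$ with $S$ held fixed.
By the Cauchy--Schwarz inequality and Theorem \ref{screen}, $\E[e^g_l(S,W)^2]\le sC_2u$ for $l\in\{j,k\}$ and both $g$.
Put $\varepsilon(w)=Q_S(w)-4\tau_S(w)\Delta(w)$.
Lemma \ref{odds} and (A2) give
\[
\E|\varepsilon|\le C_3u,\qquad|\varepsilon|\le8\lambda^2,\qquad\E[\varepsilon^2]\le8\lambda^2C_3u.
\]
The statistics $\hat Q_S$ and $\hat Q^{(2)}_S$ are within $u$ of $\E[Q_S]$ and $\E[Q_S^2]$, respectively.

Under the null hypothesis $Q_S=\varepsilon$, which proves (i).
Under the condition in (ii),
\[
|\hat Q_S|\ge4c_{4K}\epsilon-(C_3+1)u>(C_3+1)u.
\]
For (iii), the inequality $Q_S^2\ge8\tau_S^2\Delta^2-\varepsilon^2$ gives
\[
\hat Q^{(2)}_S\ge8c_{4K}^2\E[\Delta^2]-(8\lambda^2C_3+1)u>(8\lambda^2C_3+1)u.
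\]
Screening one node uses $O(p\log p)$ averages and $O(np\log p)$ operations.
Each final statistic uses $O(n)$ further operations.
\end{proof}

\subsection*{C \quad Lower Bounds}

\subsubsection*{C.1 \quad Statistical Lower Bounds}

\begin{proof}[\textbf{Proof of Theorem \ref{stat}}]
Define $\beta>0$ by $\beta^2=\tanh\epsilon$, and let $\theta=\tanh^{-1}\beta$.
As the alternative, take $\eta_{j,k}\equiv\epsilon$ and all other parameters zero.
One subject then has mass function $2^{-p}(1+\beta^2x_jx_k)$.
In the null models, $W$ is a uniform random sign, and unspecified parameters are zero.

For (i), take $\theta_j(w)=\theta_k(w)=w\theta$.
Averaging $2^{-p}(1+w\beta x_j)(1+w\beta x_k)$ over $w$ gives the alternative law.

For (ii), choose $l\notin\{j,k\}$ and take $\eta_{j,l}(w)=\eta_{k,l}(w)=w\theta$.
Condition (A2) holds because $2\theta\le\lambda$.
The likelihood ratio of one set, relative to the alternative, is
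\[
\mathcal L_l=\frac12\sum_{w=\pm1}\prod_{a=1}^m(1+w\,b_a),\qquad
b_a=\frac{\beta x^a_l(x^a_j+x^a_k)}{1+\beta^2x^a_jx^a_k},\qquad|b_a|\le2\beta.
\]
Under the alternative, the spins $x^a_l$ are independent uniform signs, independent of nodes $j$ and $k$.
Hence $\E[\mathcal L_l\mathcal L_{l'}]=1$ for $l\ne l'$, and
\[
\E[\mathcal L_l^2]\le\sum_{i\text{ even}}\binom mi(4\beta^2)^i\le\cosh(4m\beta^2)\le e^{8m^2\beta^4}.
\]
Now mix the $n$-set null laws uniformly over $l$.
The $\chi^2$ divergence of this mixture from the alternative is at most
\[
\frac{e^{8nm^2\beta^4}-1}{p-2}\le\frac{p^{1/5}-1}{p-2}\le\frac14,
\]
where the last inequality holds for $p\ge3$.
The total variation distance is then at most $1/4$, which proves (ii).
\end{proof}

\subsubsection*{C.2 \quad Mixtures Seen through Three Subjects}

\begin{proof}[\textbf{Proof of Lemma \ref{interior}}]
Let $\mathcal C\subseteq\mathcal S(V,\mathcal E)$ be the convex cone generated by the laws $P_\vartheta^{\otimes3}$, $\vartheta\in\Theta$.
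An element of $\mathcal C$ with total mass one is a finite mixture of these laws.
It therefore suffices to show that $B^{\otimes V}$ is an interior point of $\mathcal C$ in the space $\mathcal S(V,\mathcal E)$.

Suppose not.
By the separating hyperplane theorem, there is a nonzero $\phi\in\mathcal S(V,\mathcal E)$ such that
\[
\langle\phi,P_\vartheta^{\otimes3}\rangle\ge0\quad(\vartheta\in\Theta),\qquad\langle\phi,B^{\otimes V}\rangle\le0.
\]
Let $\mathbf t(\mathbf x)$ be the vector of statistics \eqref{suff}, and define
\[
\Lambda(\vartheta)=\sum_{\mathbf x}\phi(\mathbf x)e^{\langle\vartheta,\mathbf t(\mathbf x)\rangle}.
\]
This function is analytic, and it is nonnegative on $\Theta$.
Call $\mathcal E'\subseteq\mathcal E$ \emph{invisible} if $\Lambda(\vartheta)=0$ whenever all couplings outside $\mathcal E'$ are zero.
We show by induction that $\mathcal E$ is invisible.

The law $B^{\otimes V}$ is an average of $P_\vartheta^{\otimes3}$ over an open box of fields, with zero couplings.
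So $\Lambda$ vanishes on that box.
By analyticity, the empty set is invisible.

Suppose that $\mathcal E'$ is invisible, and let $\{l,l'\}\in\mathcal E\setminus\mathcal E'$.
Fix the couplings in $\mathcal E'$, and the fields at nodes other than $l$ and $l'$, at values allowed in $\Theta$.
Set the couplings outside $\mathcal E'\cup\{\{l,l'\}\}$ to zero.
Then $e^{3h}\Lambda$ is a homogeneous cubic polynomial $\Pi$ in the four entries of the table
\[
\Xi(y,y')=\exp(h+\theta_ly+\theta_{l'}y'+\eta_{l,l'}yy'),\qquad y,y'\in\{-1,1\}.
\]
The parameters $(h,\theta_l,\theta_{l'},\eta_{l,l'})$ are coordinates for the positive $2\times2$ tables, and $\det\Xi$ has the sign of $\eta_{l,l'}$.

Since $\mathcal E'$ is invisible, $\Pi$ vanishes on the positive tables of rank one.
Being a polynomial, it vanishes on all complex tables of rank one.
The determinant is irreducible, so $\Pi=\Pi_1\det\Xi$ for a linear form $\Pi_1$.

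Near any positive rank-one table with $|\theta_l|,|\theta_{l'}|<\lambda/2$, we have $\Pi\ge0$, while $\det\Xi$ takes both signs.
So $\Pi_1$ vanishes at all such tables.
They span $\mathds{R}^4$, and hence $\Pi\equiv0$.
The parameters that we fixed range over an open set, so analyticity shows that $\mathcal E'\cup\{\{l,l'\}\}$ is invisible.

We conclude that $\Lambda\equiv0$.
Exponentials with distinct exponents are linearly independent, so $\phi$ sums to zero on each level set of $\mathbf t$.
But $\phi$ is constant on each level set.
Thus $\phi=0$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{rows}}]
The sum of a column determines its majority sign and whether it is constant.
A nonconstant column has exactly one row that carries the minority sign.
Two nonconstant columns have the same minority row if and only if their inner product is $\pm3$.
So the statistics determine the partition of the nonconstant columns by minority row.
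Any two assignments of distinct rows to the classes of this partition differ by a permutation of the rows.
\end{proof}

\subsubsection*{C.3 \quad Reduction from Noisy Sparse Parity}

\begin{proof}[\textbf{Proof of Theorem \ref{comp}}]
As $\epsilon\to0$, both $A$ and $\bar A$ converge to the strictly positive law $B\otimes B$.
We may therefore take $\epsilon\le\lambda/2$ so small that
\begin{align}
2\chi_*^r|A-\bar A|\le A.
\label{small}
\end{align}
Each $\Psi_{\mathcal I}$ is then a probability mass function.

\emph{Part (i).}
The claim for $\Psi_*$ holds by construction, with $W$ the vector of random fields.

For $\Psi_{\mathcal I}$, let $U$ consist of the $2r$ nodes in the blocks of $\mathcal I$, and let $V=U\cup\{j,k\}$.
Let $\mathcal E$ be the complete graph on $V$ with the edge $\{j,k\}$ removed.
Its maximum degree is $2r+1\le s$.
The law $\Psi_{\mathcal I}$ is the product of a law $\Psi$ on $V$ and a copy of $B$ at each other node.
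We claim that $\Psi\in\mathcal S(V,\mathcal E)$.

Let $\mathbf x$ and $\mathbf y$ be arrays on $V$ with the same statistics \eqref{suff}.
Both $\Psi$ and the statistics are invariant under permutations of whole rows.
By Lemma \ref{rows} applied to $U\cup\{k\}$, we may thus assume that $\mathbf x$ and $\mathbf y$ agree on $U\cup\{k\}$.
By Lemma \ref{rows} applied to $U\cup\{j\}$, the column $\mathbf y_j$ is obtained from $\mathbf x_j$ by a permutation of rows that leaves $\mathbf x_U$ unchanged.

If the three rows of $\mathbf x_U$ are distinct, this permutation is the identity, and $\mathbf x=\mathbf y$.
Otherwise, two rows coincide in every block of $\mathcal I$, so $\chi_i=1$ for all $i\in\mathcal I$.
Then \eqref{hard} gives $\Psi=\bar A\prod_{l\in U}B(\mathbf x_l)$ at both arrays.
This expression is unchanged by permuting $\mathbf x_j$.
In both cases $\Psi(\mathbf x)=\Psi(\mathbf y)$, which proves the claim.

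As $\epsilon\to0$, $\Psi$ converges to $B^{\otimes V}$.
Up to relabeling, $\Psi$ depends on neither $p$ nor $\mathcal I$.
So for some $\epsilon>0$ depending only on $s$ and $\lambda$, Lemma \ref{interior} expresses $\Psi$ as a finite mixture of laws $P_\vartheta^{\otimes3}$ with $\vartheta\in\Theta$.
Let $W$ consist of the mixture component and the independent random fields outside $V$.
The resulting model satisfies (A1) and (A2).
It has $\eta_{j,k}\equiv0$ because $\{j,k\}\notin\mathcal E$.

\emph{Part (ii).}
Given an example $(z,y)$, make the following draws independently.
Draw block $i$ from $B^{\otimes2}\cdot(1+z_i\chi/\chi_*)$.
Draw any leftover node from $B$.
Draw $(\mathbf x_j,\mathbf x_k)$ from $A-2y\chi_*^r(A-\bar A)$.
These are probability distributions, because $\chi$ has mean zero and \eqref{small} holds.

The output has mass function
\[
\prod_{l\ne j,k}B(\mathbf x_l)\cdot\E\Big[\big\{A-2\,\E[y\mid z]\,\chi_*^r(A-\bar A)\big\}\prod_{i=1}^d\Big(1+\frac{z_i\chi_i}{\chi_*}\Big)\Big].
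\]
If $\E[y\mid z]=0$, this equals $\Psi_*$.
If $\E[y\mid z]=\frac12\prod_{i\in\mathcal I}z_i$, it equals $\Psi_{\mathcal I}$, since
\[
\E\Big[\prod_{i\in\mathcal I}z_i\prod_{i=1}^d\Big(1+\frac{z_i\chi_i}{\chi_*}\Big)\Big]=\chi_*^{-r}\prod_{i\in\mathcal I}\chi_i.
\]

\emph{Part (iii).}
We use the orthogonality argument for parities \cite{kearns,feldman}.
Let
\[
h_{\mathcal I}=\frac{\Psi_{\mathcal I}}{\Psi_*}-1=-\frac{A-\bar A}{A}\prod_{i\in\mathcal I}\chi_i.
\]
By \eqref{small}, $|h_{\mathcal I}|\le1/2$.
Under $\Psi_*$, the $\chi_i$ are independent, have mean zero, and are independent of $(\mathbf x_j,\mathbf x_k)$.
So the functions $h_{\mathcal I}$ are orthogonal in $L^2(\Psi_*)$.

For any query $\psi$ with $|\psi|\le1$, Bessel's inequality gives
\[
\sum_{\mathcal I}\big(\E_{\Psi_{\mathcal I}}\psi-\E_{\Psi_*}\psi\big)^2\le\tfrac14.
\]
Answer every query with its exact expectation under $\Psi_*$.
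Each answer is then invalid for at most $1/(4u^2)$ of the sets $\mathcal I$.
After fewer than $u^2\binom dr$ queries, all the answers are still valid for some $\Psi_{\mathcal I}$.
The test therefore errs under $\Psi_*$ or under that $\Psi_{\mathcal I}$.
\end{proof}

\end{document}
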